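\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\mE}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{Exact kernel and bandwidth conditions for fully modified estimators when regressors may be over-differenced}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fully modified least squares (FM-OLS) is studied without requiring the stationary regressors to have a nonsingular long run variance. This requirement fails in every cointegrated VAR($p$) with $p\ge2$ if the correction uses all regressors, as in Bauer (2012). The innovations are iid with four moments and a density. The kernel belongs to a class of positive definite kernels with expansion $1-\kappa x^2/2+d|x|^\gamma+o(|x|^\gamma)$, $2<\gamma\le4$, and the deterministic bandwidth satisfies $1\ll K\ll T$. The usual asymptotic expansion of FM-OLS holds if $K^{2\gamma-5}\ll T\ll K^{8-2\gamma}$. This condition is necessary in every I(1) VAR($p$), $p\ge2$, of cointegrating rank at least five. In these models no bandwidth works if $\gamma\ge13/4$, and FM-OLS is inconsistent if $\gamma=4$, as for the quadratic spectral kernel. For $\gamma<4$ the VAR results extend to the rank restricted FM estimator. If the long run variance is nonsingular, the customary upper limit $K\ll T^{2/3}$ for FM-OLS is not needed.
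\end{abstract}

\section{Introduction}
This paper deals with the regression
\begin{equation}\label{model}
y_t=b_rz_t^r+b_uz_t^u+u_t=bz_t+u_t,\qquad t=1,\dots,T,
\end{equation}
where $y_t\in\mathbb R^s$, the matrix $b_r$ has rank $n$, and $z_t$ is an unknown mixture of stationary and integrated processes.

The FM-OLS estimator of Phillips and Hansen (1990) corrects least squares by means of kernel estimates of long run covariances. Phillips (1995) showed that this does not require knowledge of the integrated directions. For bandwidths $K\sim T^\chi$, $1/4<\chi<2/3$, the estimator is mixed normal in the integrated directions and equivalent to OLS in the stationary ones. Bauer (2012) adopts this range and derives a rank restricted version, FM-RRR. Both results assume that the stationary regressors have a nonsingular long run variance.

The main illustration in Bauer (2012, Section 4) is the model of Johansen (1995),
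\begin{equation}\label{var}
\Delta X_t=\alpha\beta'X_{t-1}+\sum_{j=1}^{p-1}\Gamma_j\Delta X_{t-j}+\ve_t,
\end{equation}
with $y_t=\Delta X_t$, $z_t^r=X_{t-1}$ and the lagged differences in $z_t^u$. There it is concluded that FM-OLS matches the limit distribution of reduced rank regression without using the rank. For $p\ge2$, however, the regressors include $\beta'\Delta X_{t-1}$, whose long run variance is zero. The example thus lies outside the assumptions, and the question arises how far the theory can be extended towards it.

The obstacle can be described informally as follows. The FM correction regresses the residuals on $\Delta z_t$ using kernel covariances. In \eqref{var}, $\Delta z_t$ contains the second difference of the stationary process $\beta'X_{t-1}$. Apart from end effects, its kernel variance has order $K^{-\gamma}$, where $|x|^\gamma$ is the first term beyond $x^2$ in the expansion of the kernel. Its kernel covariance with $\ve_t$ has order $K^{-2}$. The regression coefficient therefore grows like $K^{\gamma-2}$, and it multiplies a term of order $K^{-2}$. This leaves an error of order $K^{\gamma-4}$, which is larger for smoother kernels.

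Under Assumptions K* and P* below, the contributions are these:
\begin{itemize}
\item FM-OLS keeps its usual expansion, however singular the long run variance of the stationary regressors, if
\begin{equation}\label{window}
K^{8-2\gamma}/T\to\infty\quad\text{and}\quad K^{2\gamma-5}/T\to0.
\end{equation}
\item Condition \eqref{window} is necessary in every I(1) model \eqref{var} with $p\ge2$ and $n\ge5$. It can be met only if $\gamma<13/4$. For $\gamma=4$, FM-OLS is inconsistent in all these models. A weaker lower bound holds for every $n\ge1$.
\item In these VAR models the same holds for FM-RRR. For $\gamma=4$ this is proved under a condition on its weighting matrix.
\item For processes satisfying the original assumptions, FM-OLS keeps its expansion throughout $T^{1/4}\ll K\ll T$. The lower limit cannot be improved.
\end{itemize}

The closest earlier result is Lemma 8.1 of Phillips (1995). The use of summation by parts and the order $K^{-2}$ for once differenced stationary series are taken from there. The FM-VAR estimator of that paper leaves the lagged differences out of the correction. It differs from the estimator in Bauer (2012), and the lower bounds below do not concern it. Extensions to I(2) regressors and to two stage least squares are given in Chang and Phillips (1995) and reviewed in Hsiao (2007), respectively. Kheifets and Phillips (2023) study FM-OLS under another singularity, that of the conditional long run variance of the error. I am not aware of earlier lower bounds or exact bandwidth conditions for over-differenced regressors.

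Section~\ref{sec:alg} defines the estimators and Section~\ref{sec:res} states the results. Section~\ref{sec:spec} treats special cases and Section~\ref{sec:con} concludes. The proofs are in Appendix~A, and Appendix~B lists the notation.

\section{Estimation Algorithms}\label{sec:alg}
Write $\la a,c\ra=T^{-1}\sum_{t=1}^Ta_tc_t'$. Let $\hat b=\la y,z\ra\la z,z\ra^{-1}$ be the OLS estimator, with residuals $\hat u_t$. For a kernel $w$ put $w_j=w(j/K)$ and
\[
\hat\Omega_{a,c}=T^{-1}\sum_{t,\tau=1}^Tw_{t-\tau}a_tc_\tau',\qquad
\hat\Delta_{a,c}=T^{-1}\sum_{1\le\tau\le t\le T}w_{t-\tau}a_tc_\tau'.
\]
Their population counterparts are $\Omega_{ac}=\sum_j\mE a_jc_0'$ and $\Delta_{ac}=\sum_{j\ge0}\mE a_jc_0'$. With $\hat F=\hat\Omega_{\hat u,\Delta z}\hat\Omega_{\Delta z,\Delta z}^{-1}$, the FM-OLS estimator is
\begin{equation}\label{fm}
\hat b^+=[\hat b_r^+,\hat b_u^+]=\Big(\la y,z\ra-\hat\Delta_{\hat u,\Delta z}-\hat F\big(\la\Delta z,z\ra-\hat\Delta_{\Delta z,\Delta z}\big)\Big)\la z,z\ra^{-1}.
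\end{equation}
In $\Delta z_1$, the value $z_0$ may be either observed or replaced by zero. All results hold for both conventions.

Let the superscript $\pi$ denote residuals from a regression on $z_t^u$. The FM-RRR estimator $\hat b_r^R$ minimizes
\[
\big\|\hat\Xi(\hat b_r^+-A)\la z^{r,\pi},z^{r,\pi}\ra^{1/2}\big\|
\]
over matrices $A$ of rank at most $n$. Here and below $\|\cdot\|$ is the Frobenius norm. Further,
\[
\hat b_u^R=\hat b_u^+\pm(\hat b_r^+-\hat b_r^R)\la z^r,z^u\ra\la z^u,z^u\ra^{-1},
\]
where the sign plays no role in what follows. The weight of Bauer (2012) is
\begin{equation}\label{weight}
\hat\Xi=(\la y^\pi,y^\pi\ra-\hat C-\hat C')^{-1/2},\qquad
\hat C=\hat F(\la\Delta z,y^\pi\ra-\hat\Delta_{\Delta z,\Delta y^\pi}).
\end{equation}
A weight is called \emph{well conditioned} if $\|\hat\Xi\|\|\hat\Xi^{-1}\|=O_P(1)$.

\medskip\noindent{\bf Assumption K*:} The function $w$ is even, positive definite and twice continuously differentiable. For some $\kappa,d>0$ and $\gamma\in(2,4]$,
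\[
w(x)=1-\kappa x^2/2+d|x|^\gamma+o(|x|^\gamma),\qquad x\to0.
\]
Either (a) $w(x)=0$ for $|x|\ge1$, or (b) $w\in C^4$ and $|w^{(k)}(x)|\le C/(1+x^2)$ for $0\le k\le4$. The bandwidth is deterministic, $K\to\infty$ and $K/T\to0$. $\Box$\medskip

The Parzen kernel satisfies (a) with $\gamma=3$. Case (b) forces $\gamma=4$ and contains the quadratic spectral (QS) kernel. Every $\gamma\in(2,4]$ occurs among the kernels admitted by Bauer (2012). A smooth positive definite function supported in $[-1,1]$ has $\gamma=4$, and its product with a Mat\'ern correlation of smoothness $\gamma/2$ gives the other values. The Bartlett and Tukey--Hanning kernels are not covered.

\section{Results}\label{sec:res}
\noindent{\bf Assumption P*:} In \eqref{model}, $u_t=\Lambda\ve_t$, where $\ve_t$ is iid with mean zero, nonsingular variance and finite fourth moments. For some nonsingular $\mathcal T$ one has $\mathcal Tz_t=(q_t',x_t')'$, where $q_0=0$, $\Delta q_t=v_t$ and
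\[
(v_t',x_t')'=\sum_{j\ge1}C_j\ve_{t-j},\qquad\sum_jj\|C_j\|<\infty,\qquad\Omega_{vv}>0,\qquad\Sigma_x:=\mE x_tx_t'>0.
\]
If $\Omega_{xx}$ is singular, then $\ve_t$ has a Lebesgue density. $\Box$\medskip

Assumption P of Bauer (2012) implies P* with $\Omega_{xx}>0$. Partition $b\mathcal T^{-1}=[b_q,b_x]$, and likewise all estimators. Put $\Phi=\Omega_{uv}\Omega_{vv}^{-1}$ and $e_t=u_t-\Phi v_t$. An estimator $\check b$ has the \emph{standard expansion} if
\begin{align}
T(\check b_q-b_q)&=(\la e,q\ra-\Delta_{ev})(T^{-1}\la q,q\ra)^{-1}+o_P(1),\label{S1}\\
\sqrt T(\check b_x-\hat b_x)&=o_P(1).\label{S2}
\end{align}
These relations yield the limit distribution of Phillips (1995). The size of the departure from \eqref{S2} is governed by
\[
\rho_T=K^{\gamma-4}+\min\{K^{-1/2},\,K^{\gamma-5/2}/T\}.
\]
Since $K/T\to0$, condition \eqref{window} is equivalent to $\sqrt T\rho_T\to0$.

\begin{theorem}\label{thm:up}
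Let Assumptions P* and K* hold.

(I) If $\Omega_{xx}>0$, then $\hat b^+$ satisfies \eqref{S1} and $\hat b_x^+-\hat b_x=O_P(K^{-2})+o_P(T^{-1/2})$. Hence the standard expansion holds if $K^4/T\to\infty$. In the scalar regression of $y_t=\ve_t$ on $z_t=\ve_{t-1}$ this condition is also necessary.

(II) If $\gamma<4$, then, whatever the rank of $\Omega_{xx}$, $\hat b^+$ satisfies \eqref{S1} and
\[
\hat b_x^+-\hat b_x=O_P(\rho_T)+o_P(T^{-1/2}).
\]
Hence the standard expansion holds under \eqref{window}.
\end{theorem}

The lower bounds concern the following processes.

\medskip\noindent{\bf Assumption V:} $X_t$ follows \eqref{var} with $p\ge2$. The matrices $\alpha,\beta\in\mathbb R^{s\times n}$ have rank $n$, $1\le n\le s$, and $[\beta,\beta_\perp]$ is orthogonal. The characteristic polynomial has exactly $s-n$ roots at one and all others outside the unit circle. The process $(X_t'\beta,\Delta X_t'\beta_\perp)'$ is stationary and $\beta_\perp'X_{-1}=0$. The noise is as in P* and has a density. $\Box$\medskip

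It is verified in the appendix that V implies P*. Write $A_T\gtrsim r_T$ if $r_T/A_T=O_P(1)$. The next theorem is the main result.

\begin{theorem}\label{thm:low}
Let Assumptions V and K* hold.

(I) If $n\ge5$ and $\liminf\sqrt T\rho_T>0$, then $\|\hat b_x^+-\hat b_x\|\gtrsim\rho_T$.

(II) Let $\rho_T^*=\min\{K^{\gamma-4},TK^{-4}\}$. For any $n\ge1$, if $\liminf\sqrt T\rho_T^*>0$, then $\|\hat b_x^+-\hat b_x\|\gtrsim\rho_T^*$.

(III) If $n\ge5$, then FM-OLS has the standard expansion if and only if \eqref{window} holds. Such a bandwidth exists if and only if $\gamma<13/4$. If $n\ge5$ and $\gamma=4$, then FM-OLS is inconsistent for every bandwidth in K*.
\end{theorem}

Since OLS is $\sqrt T$-consistent, any of these lower bounds that is of larger order than $T^{-1/2}$ also applies to $\|\hat b_x^+-b_x\|$. The number five arises because the ends of the sample contribute four random directions to the kernel variance of the second differences. It is not claimed to be minimal.

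Imposing the true rank does not remove the problem.

\begin{theorem}\label{thm:rrr}
Let Assumptions V and K* hold with $n<s$.

(I) If $\gamma<4$, the weight \eqref{weight} is well conditioned. For every well conditioned weight, $\hat b_q^R-\hat b_q^+=o_P(T^{-1})$ and $\hat b_x^R-\hat b_x^+=o_P(T^{-1/2})$. Thus the conclusions of Theorems~\ref{thm:up}(II) and \ref{thm:low} hold for FM-RRR.

(II) If $\gamma=4$ and the weight is well conditioned, then Theorem~\ref{thm:low}(I) holds for FM-RRR. So does Theorem~\ref{thm:low}(II), provided that $\sqrt T\rho_T^*\to\infty$.
\end{theorem}

\section{Special Cases}\label{sec:spec}
First let $K=T^\chi$, $0<\chi<1$. Under V with $n\ge5$, the results for FM-OLS read:
\begin{center}
\begin{tabular}{ll}
\hline
Kernel & The standard expansion holds exactly for\\
\hline
$2<\gamma\le3$ & $1/(8-2\gamma)<\chi<1$\\
$3<\gamma<13/4$ & $1/(8-2\gamma)<\chi<1/(2\gamma-5)$\\
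$13/4\le\gamma<4$ & no $\chi$; the estimator is consistent\\
$\gamma=4$ & no $\chi$; the estimator is inconsistent\\
\hline
\end{tabular}
\end{center}
The choice $\chi=2/3$ works whenever any choice does. For the Parzen kernel the exact condition is $\chi>1/2$, and for $\chi<1/2$ the estimation error has exact order $1/K$.

Next take the Parzen kernel and any $1\le n<s$, for example a bivariate VAR(2) with one cointegrating relation. By Theorems~\ref{thm:low}(II) and \ref{thm:rrr}, neither FM-OLS nor FM-RRR is $\sqrt T$-consistent for $1/4<\chi<3/8$. These choices satisfy Assumption K of Bauer (2012). The equivalence asserted there for the VAR($p$) therefore fails for the coefficients of the stationary regressors. For the integrated regressors the usual expansion \eqref{S1} remains valid.

Finally, for smooth kernels and small bandwidths the probability limit is explicit. Let $\xi_t=\beta'X_{t-1}$, $v_t=\beta_\perp'\Delta X_{t-1}$ and $\Omega_{\xi\cdot v}=\Omega_{\xi\xi}-\Omega_{\xi v}\Omega_{vv}^{-1}\Omega_{v\xi}$.

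\begin{theorem}\label{thm:lim}
Let V and K* hold with $p=2$, $\gamma=4$ and $K^4/T\to0$. Then $c_w:=\kappa^2/(24d)$ lies in $(0,1)$, and
\[
\hat b_r^+\pto\alpha(I-\Theta)\beta',\qquad\hat b_u^+\pto\Gamma_1+\tfrac12\alpha\Theta\beta',
\]
where $\Theta=c_w\Omega_{\xi\cdot v}\big((1-c_w)\Omega_{\xi\xi}+c_w\Omega_{\xi\cdot v}\big)^{-1}$ is nonsingular. If $n<s$, $\Omega_{\xi v}=0$ and $c_w\le1/2$, then FM-RRR with the weight \eqref{weight} has the same limit.
\end{theorem}

Up to scale, the QS kernel is $1-x^2/10+x^4/280-\cdots$, so $c_w=7/15$. Use it with $K\asymp T^{1/5}$, the order recommended for long run variance estimation by Andrews (1991). If $\Omega_{\xi v}=0$, the estimate of $\alpha\beta'$ converges to $\frac8{15}\alpha\beta'$. In particular, fit \eqref{var} with $p=2$ to scalar white noise. Both implied autoregressive coefficients converge to $7/30$ instead of zero.

\section{Conclusions}\label{sec:con}
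Within the kernel class K*, the two restrictions examined here have different status. The upper limit $T^{2/3}$ on the bandwidth of FM-OLS can be removed. The rank condition on the long run variance of the stationary regressors can be removed, for noise with a density, exactly when \eqref{window} holds. The Parzen kernel with $\sqrt T\ll K\ll T$ gives the standard expansion throughout P*, whereas the QS kernel can fail for every bandwidth. Data dependent bandwidths and deterministic regressors have not been treated.

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Andrews, D.W.K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica} 59, 817--858.
\item Bauer, D. (2012). Asymptotic distribution of estimators in reduced rank regression settings when the regressors are integrated. arXiv:1211.1439.
\item Chang, Y. and P.C.B. Phillips (1995). Time series regression with mixtures of integrated processes. \emph{Econometric Theory} 11, 1033--1094.
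\item Hsiao, C. (2007). Cowles commission structural equation approach in light of nonstationary time series analysis. arXiv:math/0702813.
\item Johansen, S. (1995). \emph{Likelihood-Based Inference in Cointegrated Vector Autoregressive Models}. Oxford University Press.
\item Kheifets, I.L. and P.C.B. Phillips (2023). Fully modified least squares cointegrating parameter estimation in multicointegrated systems. \emph{Journal of Econometrics} 232, 300--319.
\item Park, J.Y. and P.C.B. Phillips (1988, 1989). Statistical inference in regressions with integrated processes: Parts 1 and 2. \emph{Econometric Theory} 4, 468--497, and 5, 95--131.
\item Phillips, P.C.B. (1995). Fully modified least squares and vector autoregression. \emph{Econometrica} 63, 1023--1078.
\item Phillips, P.C.B. and B.E. Hansen (1990). Statistical inference in instrumental variables regression with I(1) processes. \emph{Review of Economic Studies} 57, 99--125.
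\item Phillips, P.C.B. and V. Solo (1992). Asymptotics for linear processes. \emph{Annals of Statistics} 20, 971--1001.
\end{description}

\appendix
\section{Proofs}
The notation $A\lesssim B$ means $A\le O_P(1)B$, with probability tending to one. All arguments remain valid along subsequences of $T$, so that cases may be separated by passing to subsequences. Blocks of dimension zero are omitted. Since \eqref{fm} is equivariant, $z_t=(q_t',x_t')'$ is assumed when dealing with FM-OLS.

A \emph{linear process} is $a_t=\sum_{j\ge0}A_j\ve_{t-j}$ with $\sum\|A_j\|<\infty$. It is \emph{1-summable} if $\sum j\|A_j\|<\infty$. For 1-summable $a$ the following facts are standard (Park and Phillips, 1988, 1989; Phillips and Solo, 1992). Jointly,
\[
T^{-1}\la q,q\ra\dto\int B_vB_v'>0,\qquad\la a,q\ra\dto\int dB_aB_v'+\Delta_{av},
\]
where $(B_a,B_v)$ is a Brownian motion with the long run variance of $(a,v)$. Also $\la x,x\ra\pto\Sigma_x$ and $\la u,x\ra=O_P(T^{-1/2})$. Consequently
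\begin{equation}\label{ols}
\hat b_q-b_q=O_P(T^{-1}),\qquad\hat b_x-b_x=O_P(T^{-1/2}),\qquad\sum_{t=1}^T\|\hat u_t-u_t\|^2=O_P(1).
\end{equation}

Choose coordinates $x_t=(x_{1,t}',x_{2,t}')'$ with $\Omega_{x_1x_1}>0$ and $\Omega_{x_2x_2}=0$. The transfer function of $x_2$ vanishes at one. Hence $x_{2,t}=\Delta\eta_t$ for a linear process $\eta$, and $\Sigma_x>0$ implies $\mE\eta_t\eta_t'>0$.

\subsection{Preliminary lemmas}
Put $\theta=3$ if $\gamma>3$, and otherwise fix $\theta\in(1+\gamma/2,\gamma)$. Then $2<\theta\le3$ and $\theta<\gamma$. Moreover $\theta\ge1+\gamma/2$, with equality only for $\gamma=4$, and $\theta>\gamma-1/2$ if $\gamma\le3$. Define
\[
(\mu_0,\dots,\mu_4)=(1,K^{-1},K^{-2},K^{-\theta},K^{-\gamma}),\quad\omega_j=(1+j^2/K^2)^{-1},\quad h_j=(1-w_j)1_{\{j\ge0\}}.
\]

\begin{lemma}\label{lem:ker}
Let $\Delta$ act on the index $j$.

(I) $|\Delta^kw_j|\le C\mu_k\omega_j$ for $0\le k\le4$, and $|\Delta^kh_j|\le C\mu_{\min(k,2)}\omega_j$ for $1\le k\le3$. Also $|\Delta w_j|+|\Delta h_j|\le C(1+|j|)K^{-2}$.

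(II) For fixed $j$,
\[
K^2\Delta^2w_j\to-\kappa,\qquad K^\gamma\Delta^kw_j\to d\,\Delta^k|j|^\gamma\ \ (k=3,4),\qquad K^2\Delta^3h_j\to\tfrac\kappa2\,1_{\{j=1,2\}}.
\]
\end{lemma}
\begin{proof}
Part (II) follows by inserting the expansion of $w$. The function $(1-w(x))1_{\{x\ge0\}}$ has a Lipschitz derivative, and $w'(0)=0$. The mean value theorem therefore gives all of (I), except the bounds on $\Delta^3w$ and $\Delta^4w$ in case (a). In that case the factor $\omega_j$ may be ignored, because the support is bounded.

By Bochner's theorem $w(x)=\int e^{i\lambda x}\nu(d\lambda)$ for a probability measure $\nu$. Thus $|\Delta^kw_j|\le\int|2\sin(\lambda/2K)|^k\nu(d\lambda)$. Now
\begin{equation}\label{four}
\int16\sin^4(\lambda x/2)\,\nu(d\lambda)=6-8w(x)+2w(2x)=(2^{\gamma+1}-8)d|x|^\gamma+o(|x|^\gamma),
\end{equation}
which settles $k=4$. Integrating the left side against $x^{-1-\theta}dx$ on $(0,\infty)$ shows that $\int|\lambda|^\theta d\nu<\infty$. Since $|2\sin(\lambda/2K)|^3\le C|\lambda/K|^\theta$, this settles $k=3$.
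\end{proof}

For finitely supported vector sequences on $\mathbb Z$ define
\[
[a,c]=\sum_{t,\tau}w_{t-\tau}a_tc_\tau',\qquad\|a\|_w^2=\operatorname{tr}[a,a]\le CK\sum_t\|a_t\|^2.
\]
As $w$ is integrable, $\nu$ has a density, so $\|\cdot\|_w$ is a norm. The variance of $\Delta z_t$ is nonsingular because $\Omega_{vv}>0$ and $\Sigma_x>0$. Hence $\hat F$ exists with probability tending to one.

Let $L$ be the lag on sequences and $D=1-L$. Summation by parts gives
\begin{equation}\label{parts}
[D^ka,D^lc]=(-1)^k\sum_{t,\tau}\Delta^{k+l}w_{t-\tau+k}\,a_tc_\tau',\qquad[a,Dc]=-[Da,Lc].
\end{equation}
For a process $a$ write $\bar a_t=a_t1_{\{1\le t\le T\}}$. Let $\delta_\tau$ be the indicator sequence of time $\tau$, and let $\delta=(\delta_1,\delta_{T+1})'$.

\begin{lemma}\label{lem:mom}
Let $a,c$ be linear processes.

(I) For finitely supported deterministic weights,
\[
\mE\Big\|\sum m_ta_t\Big\|^2\le C\sum m_t^2,\qquad
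\mE\Big\|\sum m_{t\tau}(a_tc_\tau'-\mE a_tc_\tau')\Big\|^2\le C\sum m_{t\tau}^2.
\]

(II) For $k+l\le4$ one has $[D^k\bar a,D^l\delta]=O_P(\sqrt K\mu_{k+l})$ and
\[
[D^k\bar a,D^l\bar c]=(-1)^k\sum_{|j|<T}(T-|j|)\Delta^{k+l}w_{j+k}\,\mE a_jc_0'+O_P(\sqrt{TK}\mu_{k+l})=O_P(T\mu_{k+l}).
\]
The orders are unchanged if one argument is lagged.
\end{lemma}
\begin{proof}
Centered products of innovations are uncorrelated unless their pairs of time indices coincide as sets. This gives (I) for $a_t=\ve_{t-i}$ and $c_\tau=\ve_{\tau-j}$, uniformly in $i,j$. Minkowski's inequality gives the general case. Part (II) follows from (I), \eqref{parts} and Lemma~\ref{lem:ker}.
\end{proof}

The ends of the sample must be kept explicitly. Put
\[
E_i=(-x_{i,0},\ x_{i,T}),\quad i=1,2,\qquad E_3=(-\eta_0,\ \eta_T).
\]
Here and below $x_0$ means the value used in $\Delta z_1$, which may be zero. The three blocks of $V=\overline{\Delta z}$ are exactly
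\begin{equation}\label{V}
V_0=\bar v,\qquad V_1=D\bar x_1+E_1\delta,\qquad V_2=\psi+E_2\delta+E_3D\delta,\qquad\text{where }\psi=D^2\bar\eta.
\end{equation}
Let $\phi$ be the sequence obtained by stacking
\[
T^{-1/2}\bar v,\qquad KT^{-1/2}D\bar x_1,\qquad\delta,\qquad KD\delta.
\]
Finally put $\hat e=\bar{\hat u}-\Phi\bar v$ and $R=\sqrt T/K+\sqrt K$.

\begin{lemma}\label{lem:gram}
(I) $[\phi,\phi]\pto\operatorname{diag}(\Omega_{vv},\kappa\Omega_{x_1x_1},I_2,\kappa I_2)>0$, and
\[
[\phi,\psi]=O_P(\sqrt TK^{1-\theta}),\qquad[\psi,\psi]=TK^{-\gamma}(M+o_P(1)).
\]
Here $M>0$ if $\gamma<4$, and $M=24d\,\Omega_{\eta\eta}$ if $\gamma=4$.

(II) $[\hat e,\phi]=O_P(R)$, $[\hat e,\delta]=O_P(\sqrt K)$, and
\[
[\hat e,\psi]=-\kappa TK^{-2}(\Omega_{e\eta}+o_P(1)),\qquad[\hat e,D\delta]=[\bar e,D\delta]+o_P(K^{-1/2})=O_P(K^{-1/2}).
\]
\end{lemma}
\begin{proof}
(I) For the blocks involving two processes, apply Lemma~\ref{lem:mom}(II) and dominated convergence, using Lemma~\ref{lem:ker}. The blocks of $[\phi,\phi]$ involving one process and one indicator are $O_P(\sqrt{K/T})$. The remaining blocks follow from \eqref{parts}, $\Delta w_0=O(K^{-2})$ and $\omega_T\to0$. The four blocks of $[\phi,\psi]$ have orders $\sqrt TK^{-2}$, $\sqrt TK^{1-\theta}$, $K^{-3/2}$ and $K^{3/2-\theta}$.

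The limit $M$ equals $d\sum_jm_j\mE\eta_j\eta_0'$, where $m_j$ is the central fourth difference of $|j|^\gamma$. For $\gamma=4$, $m_j=24$. For $2<\gamma<4$, scaling shows that
\[
|x|^\gamma=c_\gamma\int(\cos\lambda x-1+\lambda^2x^2/2)|\lambda|^{-1-\gamma}d\lambda
\]
with $c_\gamma>0$. Hence $m_j=16c_\gamma\int\sin^4(\lambda/2)\cos(j\lambda)|\lambda|^{-1-\gamma}d\lambda$. For a vector $a\ne0$, $a'Ma$ is thus the integral of the spectral density of $a'\eta$ against an almost everywhere positive weight. So $M>0$.

(II) First consider $\bar e$ in place of $\hat e$. Since $\Omega_{ev}=0$ and $|1-w_j|\le C|j|/K$, 1-summability gives $\mE[\bar e,\bar v]=O(T/K)$. Likewise $\mE[\bar e,D\bar x_1]=O(TK^{-2})$. All claims then follow from Lemma~\ref{lem:mom}.

By \eqref{ols}, $\|\hat e-\bar e\|_w=O_P(\sqrt K)$, which suffices for the first two claims. For the other two write
\[
\hat e-\bar e=O_P(T^{-1})\bar q+O_P(T^{-1/2})\bar x.
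\]
The $\bar x$ term is negligible by Lemma~\ref{lem:mom}. From $D\bar q=\bar v-q_T\delta_{T+1}$ and \eqref{parts}, $[\bar q,\psi]=O_P(T/K)$ and $[\bar q,D\delta]=O_P(\sqrt T)$. After division by $T$ these are $o_P(TK^{-2})$ and $o_P(K^{-1/2})$.
\end{proof}

Write $F=\hat F-(\Phi,0,0)=(F_0,F_1,F_2)$. The definition of $\hat F$ and \eqref{V} give
\begin{equation}\label{normal}
[\hat e-FV,V]=0,\qquad FV=G\phi+F_2\psi,
\end{equation}
where
\begin{equation}\label{G}
G=\big(\sqrt TF_0,\ \ \sqrt TK^{-1}F_1,\ \ F_1E_1+F_2E_2,\ \ K^{-1}F_2E_3\big).
\end{equation}
Set $g=\|G\|$ and $f=K^{-2}\|F_2\|$.

\begin{lemma}\label{lem:energy}
In all cases
\begin{equation}\label{apriori}
g+\|FV\|_w\lesssim R+\sqrt{Tf}+\sqrt TK^{2-\gamma/2}f.
\end{equation}
If $\gamma<4$, then
\begin{equation}\label{coarse}
g+\|FV\|_w\lesssim\sqrt K+\sqrt TK^{\gamma/2-2},\qquad f\lesssim K^{\gamma-4}+K^{(\gamma-3)/2}T^{-1/2},
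\end{equation}
and in particular $f+g/\sqrt T=o_P(1)$.
\end{lemma}
\begin{proof}
Put $H=\sqrt TK^{2-\gamma/2}f$, so that $\|F_2\psi\|_w\lesssim H$. By \eqref{normal} and Lemma~\ref{lem:gram},
\[
\|FV\|_w^2=\operatorname{tr}[\hat e,FV]\lesssim Rg+Tf,\qquad g\lesssim\|G\phi\|_w\lesssim\|FV\|_w+H.
\]
Thus $g^2\lesssim Rg+Tf+H^2$, and \eqref{apriori} follows.

If $\gamma<4$, then $\theta>1+\gamma/2$, so $[\phi,T^{-1/2}K^{\gamma/2}\psi]=o_P(1)$. Since $M>0$,
\[
g^2+H^2\lesssim\|FV\|_w^2\lesssim Rg+\sqrt TK^{\gamma/2-2}H.
\]
This gives \eqref{coarse}, because $K^{-1}\le K^{\gamma/2-2}$.
\end{proof}

The next lemma links $F_2$ to the estimator.

\begin{lemma}\label{lem:exp}
Let $B=\frac\kappa2\mE(\eta_t+\eta_{t-1})x_t'$. Then
\begin{align}\label{exp}
\hat b_x^+-\hat b_x={}&-K^{-2}F_2B\Sigma_x^{-1}+o_P(1)f+O_P(K^{-2})+o_P(T^{-1/2})\nonumber\\
&+O_P(T^{-1}+T^{-1/2}K^{-1})\,g.
\end{align}
Further, $\hat b^+$ satisfies \eqref{S1} with the additional remainder $O_P(1)(f+g/\sqrt T)$.
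\end{lemma}
\begin{proof}
For $t\ge1$ define $\tilde z_t=z_t-\sum_{j=0}^{t-1}w_j\Delta z_{t-j}$. Its blocks are
\[
\tilde q_t=\sum_{\tau\ge1}h_{t-\tau}v_\tau,\qquad\tilde x_t=w_{t-1}x_0+\sum_{\tau\ge1}\Delta h_{t-\tau}x_\tau.
\]
Write $\{a,c\}=\sum_{t\ge1}a_tc_t'$. Since $\la\hat u,z\ra=0$, \eqref{fm} becomes
\begin{equation}\label{score}
T(\hat b^+-\hat b)\la z,z\ra=\{\hat e-G\phi-F_2\psi,\tilde z\}=:(S_q,S_x).
\end{equation}
For finitely supported $a$ vanishing at $t\le0$, one has $\{D^ka,c\}=(-1)^k\sum_ta_t(\Delta^kc_{t+k})'$. Lemmas~\ref{lem:ker} and \ref{lem:mom}(I) therefore give, for 1-summable $a$,
\begin{gather*}
\{\bar a,\tilde x\}=O_P(TK^{-2}+\sqrt{T/K}+\sqrt K),\qquad\{D\bar a,\tilde x\}=O_P(TK^{-2}+K^{-1/2}),\\
\{\delta,\tilde x\}=O_P(1),\qquad\{D\delta,\tilde x\}=O_P(K^{-1}).
\end{gather*}
Also $\{\psi,\tilde x\}=\sum_{t=1}^T\sum_{\tau\ge1}\Delta^3h_{t+2-\tau}\eta_tx_\tau'+O_P(K^{-3/2})$. By Lemma~\ref{lem:ker}(II), only $\tau=t$ and $\tau=t+1$ contribute to the limit of the normalized mean. The fluctuation is $O_P(\sqrt{TK}K^{-2})$. Hence
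\begin{equation}\label{xb}
\{\phi,\tilde x\}=O_P(1+\sqrt T/K),\qquad\{\psi,\tilde x\}=TK^{-2}(B+o_P(1)).
\end{equation}
Moreover $\sum_{t\le T}\|\tilde x_t\|^2=O_P(T/K+K)$. With \eqref{ols} and the Cauchy--Schwarz inequality this yields $\{\hat e,\tilde x\}=O_P(TK^{-2})+o_P(\sqrt T)$.

In the same way $\{D^k\bar a,\tilde q\}=O_P(TK^{-k})$ for $k=0,1,2$ and any linear process $a$. Further $\{\delta,\tilde q\}=O_P(\sqrt T)$ and $\{D\delta,\tilde q\}=O_P(K^{-1/2})$. Thus $\{\phi,\tilde q\}=O_P(\sqrt T)$ and $\{\psi,\tilde q\}=O_P(TK^{-2})$.

The difference $q_t-\tilde q_t=\sum_{\tau=1}^tw_{t-\tau}v_\tau$ has second moment $O(K)$. Lemma~\ref{lem:mom}(I) and \eqref{ols} give $\{\hat e,q-\tilde q\}=T\Delta_{ev}+o_P(T)$. The first block of \eqref{score} now reads
\begin{equation}\label{qb}
(\hat b^+-b)\la z,q\ra=\la e,q\ra-\Delta_{ev}+o_P(1)+O_P(1)(f+g/\sqrt T).
\end{equation}
In particular $\|S_q\|/T\lesssim1+f+g/\sqrt T$. Block inversion in \eqref{score} gives
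\[
\hat b_x^+-\hat b_x=T^{-1}\big(S_x+S_qO_P(T^{-1})\big)(\Sigma_x^{-1}+o_P(1)),
\]
which proves \eqref{exp}. Inserting \eqref{exp} into \eqref{qb} and using $\la x,q\ra=O_P(1)$ proves the last claim.
\end{proof}

For later use note that
\begin{equation}\label{Rb}
(T^{-1}+T^{-1/2}K^{-1})R=K^{-2}+o(T^{-1/2}).
\end{equation}

Let $E$ denote either $E_2$ or $(E_2,E_3)$. Put $Q=I-EE^\dagger$, where $E^\dagger$ is the Moore--Penrose inverse. Multiplying the last block of \eqref{normal} by $Q$ gives
\begin{equation}\label{NE}
[\hat e-FV,\psi]Q+[\hat e-FV,D\delta]E_3'Q=0.
\end{equation}
The second term vanishes if $E=(E_2,E_3)$.

\begin{lemma}\label{lem:end}
Let $\ve_t$ have a density. For both choices of $E$, $E^\dagger=O_P(1)$. Moreover
\[
(\sqrt K[\hat e,D\delta],E_3,Q)\dto(N,E_3^\infty,Q^\infty).
\]
Here $E_3^\infty$ and $Q^\infty$ are formed from independent copies of the values at times $0$ and $T$. The matrix $N$ is independent of these and has two independent $\mathcal N(0,\Omega_{ee}\int_0^\infty w'(x)^2dx)$ columns.
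\end{lemma}
\begin{proof}
A linear process with nonsingular variance has a marginal density. Indeed, a long enough initial part of its series is a surjective linear function of finitely many innovations, and the rest is independent of it.

Let $\pi_t$ be a maximal subvector of $(x_{2,t}',\eta_t')'$ with nonsingular variance. Then $E$ is a fixed linear function of $(\pi_0,\pi_T)$. This pair converges in distribution to two independent copies, which have a joint density. At the limit the linear function therefore has its maximal rank almost surely. Its Moore--Penrose inverse is continuous at such points, so $E^\dagger$ and $Q$ converge in distribution.

By Lemma~\ref{lem:gram} it remains to treat $\sqrt K\sum_{t=1}^T\Delta w_{t-\tau}e_t$ for $\tau=1,T+1$. Write $e_t=A\ve_t+\Delta e_t^*$ with a linear process $e^*$. After summation by parts, $\Delta e^*$ contributes $O_P(K^{-1/2})$. The last $\lfloor\sqrt K\rfloor$ terms $A\ve_t$ contribute $o_P(1)$. The remaining sums are independent of $\pi_0$ and of the truncation of $\pi_T$ to the last $\lfloor\sqrt K\rfloor$ innovations. Their weights tend to zero uniformly, their sums of squares tend to $\int_0^\infty w'(x)^2dx$, and their cross product tends to zero. The Lindeberg theorem completes the proof.
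\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}
(I) The block $x_2$ is absent, so $f=0$ and $g\lesssim R=o(\sqrt T)$. Lemma~\ref{lem:exp} and \eqref{Rb} give both bounds.

In the example let $\mE\ve_t^2=1$, and pass to a subsequence with $K^4=O(T)$. Then $\sqrt{T/K}+\sqrt K=o(TK^{-2})$. By the bounds above, fluctuations, end terms and the difference $\hat u-u$ are all negligible on the scale $TK^{-2}$. Computing means gives, up to $o_P(K^{-2})$,
\[
T^{-1}[V,V]=2-2w_1,\quad T^{-1}[\hat e,V]=w_1-w_2,\quad T^{-1}\{V,\tilde x\}=-h_1,\quad T^{-1}\{\hat e,\tilde x\}=0.
\]
Hence $\hat F\pto3/2$, and \eqref{score} gives $K^2(\hat b^+-\hat b)\pto3\kappa/4$. This contradicts \eqref{S2}.

(II) By (I), it may be assumed that $\Omega_{xx}$ is singular. Lemmas~\ref{lem:energy} and \ref{lem:exp} give \eqref{S1}. They also show that the last term of \eqref{exp} is $O_P(K^{\gamma-4})+o_P(T^{-1/2})$. It remains to prove
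\begin{equation}\label{fb}
f=O_P(\rho_T)+o_P(T^{-1/2}).
\end{equation}
If $\gamma<3$ or $T\ge K^{5-\gamma}$, this follows from \eqref{coarse}.

Let therefore $\gamma\ge3$ and $T<K^{5-\gamma}\le K^2$. Then $g+\|FV\|_w\lesssim\sqrt K$. Consequently $[\hat e-FV,D\delta]=O_P(K^{-1/2})$. From \eqref{G},
\begin{equation}\label{par}
K^{-2}F_2E_2=O_P\big(K^{-3/2}+(KT)^{-1/2}\big)=o_P(T^{-1/2}),\qquad K^{-2}F_2E_3=O_P(K^{-1/2}).
\end{equation}
Put $M_T=K^\gamma T^{-1}[\psi,\psi]$. Dividing \eqref{NE} by $TK^{2-\gamma}$ and using Lemma~\ref{lem:gram} gives
\begin{equation}\label{perp}
K^{-2}\|F_2M_TQ\|\lesssim K^{\gamma-4}+T^{-1/2}K^{\gamma-1/2-\theta}+T^{-1}K^{\gamma-5/2}\|E_3'Q\|.
\end{equation}
The middle term is $o(T^{-1/2})$ if $\gamma=3$, and it equals $K^{\gamma-4}\sqrt{K/T}$ if $\gamma>3$.

Since $M_T\pto M>0$, one has $\|F_2Q\|\lesssim\|F_2QM_TQ\|$. With $F_2=F_2Q+F_2EE^\dagger$ and Lemma~\ref{lem:end} this gives
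\[
\|F_2\|\lesssim\|F_2M_TQ\|+\|F_2E\|.
\]
Now apply \eqref{par} and \eqref{perp}. Up to $o_P(T^{-1/2})$, the choice $E=E_2$ yields $f\lesssim K^{\gamma-4}+K^{\gamma-5/2}/T$. The choice $E=(E_2,E_3)$ yields $f\lesssim K^{\gamma-4}+K^{-1/2}$. Together they prove \eqref{fb}. $\Box$

\subsection{Proof of Theorem~\ref{thm:low}}
\subsubsection{Structure of the VAR}
Let $\Gamma(z)=I-\sum_j\Gamma_jz^j$, $\xi_t=\beta'X_{t-1}$ and $q_t=\beta_\perp'X_{t-1}$. Equation \eqref{var} reads
\[
\tilde A(L)\begin{pmatrix}\xi_{t+1}\\v_{t+1}\end{pmatrix}=\ve_t,\qquad\tilde A(z)=\big(-\alpha z+(1-z)\Gamma(z)\beta,\ \ \Gamma(z)\beta_\perp\big).
\]
Up to sign, $\det\tilde A(z)$ is the characteristic polynomial divided by $(1-z)^{s-n}$. It has no zero in the closed unit disc. Thus $(\xi_t',v_t')'$ has geometrically decaying coefficients and an everywhere nonsingular spectral density. Take
\[
x_{1,t}=(\xi_t',v_t')',\qquad\eta_t=(\xi_t',\dots,\xi_{t-p+2}',v_t',\dots,v_{t-p+3}')',\qquad x_{2,t}=\Delta\eta_t,
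\]
where $\eta_t=\xi_t$ if $p=2$. Then $(q_t',x_t')'$ is a nonsingular transformation of $z_t$, and P* holds.

Both $\eta_t$ and $\eta_{t-1}$ are linear functions of $x_t$. Write $\eta_t+\eta_{t-1}=Jx_t$. The matrix $J$ has full row rank, because the filter $1+L$ cannot annihilate a nonzero process with a spectral density. Hence $B\Sigma_x^{-1}=\kappa J/2$ has full row rank.

Finally $\tilde A(1)=(-\alpha,\Gamma(1)\beta_\perp)$. Removing the long run projection on $v$ gives
\begin{equation}\label{lr}
\Omega_{e\xi}=-\alpha\Omega_{\xi\cdot v},\qquad\Omega_{ee}=\alpha\Omega_{\xi\cdot v}\alpha',\qquad\Omega_{\xi\cdot v}>0.
\end{equation}
In particular $\Omega_{e\eta}$ has rank at least $n$.

\subsubsection{Reduction to a lower bound for $f$}
Let $r_T=\rho_T$ in (I) and $r_T=\rho_T^*$ in (II). By hypothesis $T^{-1/2}=O(r_T)$. In (II) this implies $K=O(T^{3/8})$. In both parts it implies $K^{8-2\gamma}=O(T)$ if $\gamma\le3$, since the second term of $\rho_T$ is then $o(T^{-1/2})$. Consequently, for all $\gamma$,
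\begin{equation}\label{reg}
T^{-1}+K^{-2}=o(r_T),\qquad K^{4-\gamma}=o(T),\qquad K^{7-2\theta}=o(T).
\end{equation}
By \eqref{apriori} and \eqref{Rb}, the last term of \eqref{exp} is at most $O_P(1)$ times
\[
K^{-2}+o(T^{-1/2})+(T^{-1/2}+K^{-1})\sqrt f+(T^{-1/2}K^{2-\gamma/2}+K^{1-\gamma/2})f.
\]
By \eqref{reg} this is $o(1)(f+r_T)$. Therefore
\begin{equation}\label{red}
\hat b_x^+-\hat b_x=-\tfrac\kappa2K^{-2}F_2J+o_P(1)(f+r_T).
\end{equation}
As $J$ has full row rank, it suffices to show that $f\gtrsim r_T$.

Put $\zeta=K^{4-\gamma}f$. Then \eqref{apriori} reads
\begin{equation}\label{az}
g+\|FV\|_w\lesssim R+\sqrt TK^{\gamma/2-2}(\zeta+\sqrt\zeta).
\end{equation}
Lemma~\ref{lem:gram} gives $K^2T^{-1}\|[FV,\psi]\|\lesssim K^{3-\theta}T^{-1/2}g+\zeta$. By \eqref{reg},
\[
K^{3-\theta}T^{-1/2}R=K^{2-\theta}+K^{7/2-\theta}T^{-1/2}\to0.
\]
Since also $K^{1+\gamma/2-\theta}\le1$, it follows that
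\begin{equation}\label{key}
K^2T^{-1}[\hat e-FV,\psi]=-\kappa\Omega_{e\eta}+o_P(1)+O_P(1)(\zeta+\sqrt\zeta).
\end{equation}

\subsubsection{The three claims}
(I) Take $E=(E_2,E_3)$. By \eqref{NE}, the left side of \eqref{key} vanishes after multiplication by $Q$. The matrix $I-Q$ has rank at most four. Hence $\|\Omega_{e\eta}Q\|$ is at least the fifth singular value of $\Omega_{e\eta}$, which is positive. Thus $\zeta+\sqrt\zeta\gtrsim1$, that is, $f\gtrsim K^{\gamma-4}$.

It remains to treat subsequences on which the second term of $\rho_T$ exceeds the first. There $T<K^{3/2}$ and $\gamma<7/2$. Also $\gamma>3$, because this term is at least of order $T^{-1/2}$. So $\theta=3$, and $g\lesssim\sqrt K$ by \eqref{coarse}. Pass to a further subsequence with $TK^{-3/2}\to\ell\in[0,1]$. With $E=E_2$, \eqref{NE} becomes
\begin{equation}\label{edge}
\sqrt K\big([\hat e,\psi]+[\hat e,D\delta]E_3'\big)Q=\sqrt K\big(F_2[\psi,\psi]+G[\phi,\psi]+[FV,D\delta]E_3'\big)Q.
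\end{equation}
On the right, $\sqrt KF_2[\psi,\psi]=O_P(TK^{5/2-\gamma})f$ and $\sqrt KG[\phi,\psi]=O_P(\sqrt T/K)=o_P(1)$. The block diagonal limit of $[\phi,\phi]$, together with \eqref{G} and $[\psi,D\delta]=O_P(K^{-5/2})$, gives
\[
\sqrt K[FV,D\delta]=\kappa K^{-3/2}F_2E_3+o_P(1)+O_P(1)f.
\]
The right side of \eqref{edge} is therefore $o_P(1)+O_P(\sqrt K+TK^{5/2-\gamma})f$.

By Lemmas~\ref{lem:gram} and \ref{lem:end}, the left side converges in distribution to
\[
\big(-\kappa\ell\,\Omega_{e\eta}+N(E_3^\infty)'\big)Q^\infty.
\]
The pair $(\xi_T,\Delta\xi_T)$ has a density, and $n\ge3$. In the limit, $\xi_T$ is thus almost surely outside the span of $\Delta\xi_T$ and the independent vector $\Delta\xi_0$. Hence $Q^\infty E_3^\infty\ne0$ almost surely. Since $\Omega_{ee}\ne0$, the limit is conditionally Gaussian and not constant, so it is almost surely nonzero. This proves $f\gtrsim\min\{K^{-1/2},K^{\gamma-5/2}/T\}$ and completes (I).

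(II) By \eqref{V} and \eqref{normal},
\[
\|[\hat e-FV,\psi]\|=\|[\hat e-FV,E_2\delta+E_3D\delta]\|\lesssim\sqrt K+\|FV\|_w.
\]
Since $K=O(T^{3/8})$, one has $K^2R/T\to0$. Combining \eqref{az}, \eqref{key} and $\Omega_{e\eta}\ne0$ gives
\[
1\lesssim\big(1+(K^\gamma/T)^{1/2}\big)(\zeta+\sqrt\zeta).
\]
Hence $\zeta\gtrsim\min\{1,TK^{-\gamma}\}$, which is $f\gtrsim\rho_T^*$.

(III) Condition \eqref{window} forces $2\gamma-5<8-2\gamma$, that is, $\gamma<13/4$. For such $\gamma$ it is met by $K=T^{2/3}$. Its sufficiency is Theorem~\ref{thm:up}(II). If it fails, then $\sqrt T\rho_T$ is bounded away from zero on a subsequence, where (I) contradicts \eqref{S2}. For $\gamma=4$ one has $\rho_T\ge1$, so (I) and \eqref{ols} give inconsistency. $\Box$

\subsection{Proof of Theorem~\ref{thm:rrr}}
In the notation of Lemma~\ref{lem:exp}, $\hat C=T^{-1}\{\Phi\bar v+G\phi+F_2\psi,\widetilde{y^\pi}\}$. The series $y^\pi$ is a linear combination, with convergent coefficients, of the 1-summable processes $y$ and $z^u$. The derivation of \eqref{xb} applies to these processes in place of $x$. With $y^\Pi$ denoting the population residual, it gives
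\begin{equation}\label{Chat}
\hat C=\tfrac\kappa2K^{-2}F_2\,\mE(\eta_t+\eta_{t-1})(y_t^\Pi)'+o_P(1)(1+f+g/\sqrt T).
\end{equation}
For $\gamma<4$ this is $o_P(1)$. As $\la y^\pi,y^\pi\ra$ has a positive definite limit, the weight \eqref{weight} is well conditioned.

In the coordinates $(T^{-1/2}q_t',\xi_t')'$, the matrix $\la z^{r,\pi},z^{r,\pi}\ra$ has a positive definite limit in distribution. Put $|A|_T=\sqrt T\|A\beta_\perp\|+\|A\beta\|$. For a well conditioned weight and any $A$ of rank at most $n$, minimality gives
\[
|\hat b_r^R-\hat b_r^+|_T\lesssim|A-\hat b_r^+|_T.
\]
Also $\|\hat b_u^R-\hat b_u^+\|\lesssim\|\hat b_r^R-\hat b_r^+\|$. Note that $\hat b_q^+=\hat b_r^+\beta_\perp$ and $b_q=0$.

(I) Take $A=\hat P\hat b_r^+$, where $\hat P$ projects orthogonally on the column space of $\hat b_r^+\beta$. By Theorem~\ref{thm:up}, $\hat b_r^+\beta\pto\alpha$. By \eqref{S1} and \eqref{lr}, the limit of $T\hat b_q^+$ has its columns in the span of $\alpha$. Hence $|A-\hat b_r^+|_T=\sqrt T\|(I-\hat P)\hat b_q^+\|=o_P(T^{-1/2})$, as required.

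(II) Take $A=\hat b_r^+\beta\beta'$. Lemma~\ref{lem:exp} and \eqref{apriori} give $|A-\hat b_r^+|_T\lesssim T^{-1/2}(1+f)$. If $\sqrt Tr_T\to\infty$, this is absorbed in the remainder of \eqref{red}. So \eqref{red} holds for $\hat b_x^R$ as well. $\Box$

\subsection{Proof of Theorem~\ref{thm:lim}}
By \eqref{four} and Fatou's lemma, $\int\lambda^4d\nu\le24d$. Since $\kappa=\int\lambda^2d\nu$ and $\nu$ has a density, $c_w<1$.

Here $\eta=\xi$. Let $\check V$ stack $T^{-1/2}V_0$, $KT^{-1/2}V_1$ and $K^2T^{-1/2}V_2$. Its end terms have norm $O_P(K^2/\sqrt T)=o_P(1)$. By Lemma~\ref{lem:ker}, $K^3\Delta^3w_j$ is bounded and tends to zero for fixed $j$. Lemmas~\ref{lem:mom} and \ref{lem:gram} and \eqref{lr} thus give
\[
[\check V,\check V]\pto\begin{pmatrix}\Omega_{vv}&0&-\kappa\Omega_{v\xi}\\0&\kappa\Omega_{x_1x_1}&0\\-\kappa\Omega_{\xi v}&0&24d\,\Omega_{\xi\xi}\end{pmatrix},\qquad T^{-1/2}[\hat e,\check V]\pto(0,\ 0,\ \kappa\alpha\Omega_{\xi\cdot v}).
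\]
The first limit is nonsingular because $c_w<1$. Solving \eqref{normal} yields
\[
K^{-2}F_2\pto\kappa\alpha\Omega_{\xi\cdot v}\big(24d\,\Omega_{\xi\xi}-\kappa^2\Omega_{\xi v}\Omega_{vv}^{-1}\Omega_{v\xi}\big)^{-1}=\kappa^{-1}\alpha\Theta.
\]
By \eqref{apriori}, $g=O_P(\sqrt T)$. Lemma~\ref{lem:exp} then gives $\hat b_q^+\pto0$ and $\hat b_x^+\pto b_x-\alpha\Theta J/2$. The stated limits follow from $Jx_t=2\beta'X_{t-1}-\beta'\Delta X_{t-1}$.

If $\Omega_{\xi v}=0$, then $\Theta=c_wI$. Let $\Sigma^\Pi$ be the residual variance of $\xi_t$ given $z_t^u$. As $\Delta\xi_t=\beta'z_t^u$ is uncorrelated with $y_t^\Pi$, \eqref{Chat} gives $\hat C\pto c_w\alpha\Sigma^\Pi\alpha'$. Therefore
\[
\la y^\pi,y^\pi\ra-\hat C-\hat C'\pto\mE\ve_t\ve_t'+(1-2c_w)\alpha\Sigma^\Pi\alpha',
\]
which is positive definite for $c_w\le1/2$. The proof of Theorem~\ref{thm:rrr}(II) now gives $\hat b^R-\hat b^+=O_P(T^{-1/2})$. $\Box$

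\section{Collection of notation}
\begin{tabular}{ll}
$\hat b,\ \hat b^+,\ \hat b^R$ & OLS, FM-OLS and FM-RRR estimators\\
$q_t,\ v_t$ & integrated regressors and their differences\\
$x_{1,t}$ & stationary regressors with nonsingular long run variance\\
$x_{2,t}=\Delta\eta_t$ & over-differenced regressors\\
$e_t$ & $u_t$ minus its long run projection on $v_t$\\
$[a,c],\ \{a,c\}$ & kernel weighted and ordinary sums of products\\
$\delta;\ E_1,E_2,E_3$ & indicators of the sample ends; end values of $x_1,x_2,\eta$\\
$\phi,\ \psi$ & normalized regular part and twice differenced part of $V$\\
$G,\ F_2$ & their coefficients, with $g=\|G\|$ and $f=K^{-2}\|F_2\|$\\
$R$ & $\sqrt T/K+\sqrt K$
\end{tabular}
\end{document}
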